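# An Infinite Hierarchy of Chernoff Exponents in Quantum Network Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter who tests many copies of a quantum network can start one copy before finishing another. We call the number of copies in progress at one time the width of the strategy, and show that no fixed width suffices for symmetric discrimination. Throughout, the order in which the components of the copies are used is fixed in advance.

For every $w$ and $\varepsilon>0$ we construct two superchannels, of constant dimension and with full-rank Choi operators, for which all parallel strategies, all nested strategies and all strategies of width at most $w$ have Chernoff exponent at most $\varepsilon$. Braided strategies of width $w+1$, with a start-up phase, reach exponent at least $1/\varepsilon$. The construction rests on a family of superchannels whose optimal exponent we determine exactly. For networks with two access points, we obtain the same gap between width three and all mixtures of successive and nested strategies, of any depth.

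## 1 Introduction

A basic question in hypothesis testing is how elaborate a strategy has to be in order to reach the optimal error exponent. For classical channels, repeating the best input is enough [3]. For quantum channels in Stein's setting, parallel strategies are as good as adaptive ones [4], and even as good as those without a definite causal order [5]. In the symmetric setting adaptivity does help [6, 7], and it can make the error doubly exponentially small [8]. Among causal strategies, however, one arrangement of the copies is always optimal: use them one after another.

Hirche [1] observed that networks offer many more arrangements, because a copy can wait at an access point while other copies are used. He introduced successive, nested and braided strategies, gave converse bounds for each, and asked whether a braided strategy can be strictly better than all nested ones. The question was raised for Stein's setting. For the symmetric setting he placed all exponents between the product-strategy exponent and an amortized fidelity bound, and left their relation open.

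The closest earlier results concern quantum hedging. Molina and Watrous [9] found a game that cannot be won with certainty, although one of two parallel instances can; see also [10]. Ganz and Sattath [11] showed that this is impossible when the instances are played in sequence. Applied to a superchannel that announces its identity whenever the game is won, these results separate two parallel copies from successive use. They do not address larger widths, and the advantage they give already belongs to a parallel strategy.

In this work we show that every additional unit of width can raise the Chernoff exponent from arbitrarily small to arbitrarily large, for a suitable pair of superchannels. The gain is achieved by braids with a start-up phase, and is out of reach for parallel and nested strategies. This answers the symmetric version of Hirche's question. For superchannels our converse also covers mixtures of nested and successive strategies up to any prescribed depth. With two access points it covers all depths. We make no claim about Stein's exponent.

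The idea is as follows. Each copy keeps a qubit in its memory, and the experimenter tries to make the event that all copies are inconclusive as rare as possible. Within this event, finishing one copy can reweight the memories of those still waiting. A copy whose memory has been reweighted enough is very rarely inconclusive, and therefore reweights the others strongly in turn. The process sustains itself only above a critical width.

Section 2 defines the classes of strategies. Section 3 bounds the error of our basic family for every order of the components. Section 4 derives the hierarchy, Section 5 treats networks with two access points, and Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Setup

All systems are finite-dimensional and logarithms are to base two. For a vector $|\chi\rangle$ we write $\chi=|\chi\rangle\langle\chi|$. We will use that $1-x\ge 2^{-2x}$ for $0\le x\le 1/2$.

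A $k$-comb is a sequence of $k$ channels, its components, linked by a memory that the experimenter cannot access [2]. It has $k-1$ access points. A superchannel is a $2$-comb $(\mathcal E_{C\to AS},\mathcal D_{BS\to D})$.

The experimenter receives $n$ copies of either $\Theta_1$ or $\Theta_2$, and $\alpha,\beta$ denote the two error probabilities. For a class $*$ of strategies, $\overline\xi_*$ and $\underline\xi_*$ are the upper and lower limits of
$$-\frac1n\log\ \inf_{*}\frac{\alpha+\beta}{2}.$$
We write $\xi_*$ when they agree.

### 2.2 Classes of strategies

A *schedule* $\pi$ is an ordering of the components of all copies, fixed in advance, that respects the order within each copy. Between components the experimenter applies arbitrary channels to all systems other than the memories. These are the fully general strategies of [1, Section 5.5], denoted $fg$.

A copy is *opened* by its first component and *closed* by its last. We consider four subclasses.

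- **Width at most $w$** (subscript $w$). At most $w$ copies are open at any time. Successive strategies have width one.
- **Front-loaded** ($fl$). All copies are opened before any is closed. This includes the product, parallel and nested strategies of [1]. In the nested ones, all $n$ copies lie one inside another.
- **Non-crossing** ($nc$). Of any two copies, one lies entirely before the other or entirely inside a single access point of the other. This includes every recursive mixture of successive and nested use. The subscript $nc,d$ restricts the width, which here is the nesting depth, to $d$.
- **Braided of width $w$** ($br,w$). In a *braid*, the copies are opened and closed in the same order. The first $w$ are opened at the beginning, and copy $j+w$ is opened between the closings of $j$ and $j+1$. For $w=2$ this is [1, Figure 6]. We allow a *start-up*, in which further copies are used one at a time before the $w$-th copy of the braid is opened. A braided strategy is a concatenation of such braids and of single copies. It has width at most $w$.

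### 2.3 Flagged networks

We call two combs a *flagged pair* if they differ only in their last components, and these have the form
$$\mathcal D_i(\sigma)=\sqrt Q\,\sigma\sqrt Q\ \oplus\ \operatorname{Tr}[(\mathbb 1-Q)\sigma]\,f_i ,\qquad i=1,2. \tag{1}$$
Here $0\le Q\le\mathbb 1$ acts on the memory and the last input, and the flags $|f_1\rangle,|f_2\rangle$ are orthonormal. A copy thus either reveals $i$ or hands over its filtered memory and input.

Given a strategy, keep only the first summand of (1) at every closing. We call the result the *inconclusive branch*. Its final unnormalized state is independent of $i$ and lies below both possible final states, so its trace is a lower bound on $\alpha+\beta$. Recording the flags attains this bound. Hence, if $q(\pi)$ is the infimum of that trace over strategies with schedule $\pi$, then
$$\inf(\alpha+\beta)=q(\pi). \tag{2}$$

For Section 4 we need a variant. Define $q_a(\pi)\le q(\pi)$ in the same way, but after each closing also allow the experimenter a completely positive, trace-non-increasing map that retains at least a fraction $1-a$ of the trace of every positive operator.

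We follow a strategy through the unnormalized state $\omega$ of the open memories in the inconclusive branch, as in Kitaev's analysis of coin flipping (see [12]). The experimenter's channels do not change $\omega$. They only select an extension $\hat\omega$ of it to the next input system.

Conversely, suppose all components but the last are isometries, as they are in our flagged pairs. If the experimenter uses isometries and keeps all outputs, the inconclusive branch is pure and the experimenter holds a purification of $\omega$. Since purifications are related by isometries, *every* positive extension $\hat\omega$ can then be prepared. In particular, we may write $\omega$ as a sum of positive terms and prescribe an extension for each term.

## 3 Asymptotic bounds for a family of superchannels

### 3.1 A single copy

Fix $0<a\le 1/10$, $\Lambda\ge3$ and $h>0$, and put $z=2^{1-\Lambda}$ and $s=a2^{-h}$. Let $A,B,S$ be qubits and let $C$ be trivial. The first component prepares
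$$|\phi\rangle_{SA}=\frac{|00\rangle+\sqrt s\,|11\rangle}{\sqrt{1+s}},\qquad\text{with marginal}\quad \rho=\frac{\operatorname{diag}(1,s)}{1+s}.$$
The second is given by (1) with
$$Q=\mathbb 1-(1-z)\chi,\qquad |\chi\rangle_{SB}=\sqrt a\,|00\rangle+\sqrt{1-a}\,|11\rangle .$$
This is a game of the type studied in [9, 10], with an unsharp measurement whose post-measurement state is returned after a loss.

The following constants will appear throughout:
$$\lambda=10a,\qquad y=\frac1{1-a+a/z},\qquad \Lambda_*=\log\frac{1+s}{y},\qquad h_*=h+2\log\frac1a .$$
They satisfy
$$(1-4a)(1-a)\ge2^{-\lambda},\qquad z(1-a)\ge 2^{-\Lambda},\qquad \Lambda_*\ge\Lambda-\log\frac2a. \tag{3}$$

**Lemma 3.1.** *With the definitions above, the following hold.*

1. *If $\sigma_{SB}\ge0$ and $\langle1|\sigma_S|1\rangle\le a\langle0|\sigma_S|0\rangle$, then $\operatorname{Tr}\chi\sigma\le4a\operatorname{Tr}\sigma$.*
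2. *$Q\ge y\,|0\rangle\langle0|_S\otimes\mathbb 1_B$.*
3. *Every diagonal $\tau_S\ge0$ has an extension supported on $|\chi\rangle^\perp$. We call it the idle extension.*
4. *The extension $\phi_{SB}$ of $\rho$ satisfies $\operatorname{Tr}Q\phi\le2^{-a/2}$.*
5. *For some $b\in[a,1/a]$, the operator $\operatorname{diag}(1,b)$ has an extension $\psi_{SB}$ with $\operatorname{Tr}Q\psi=y$.*

*Proof.* For 1, let $u,v$ be the diagonal entries of $\sigma_S$. The triangle inequality gives
$$\|\sqrt\sigma|\chi\rangle\|\le\sqrt{au}+\sqrt{(1-a)v}\le2\sqrt{au}.$$

For 2, we have $\langle00|Q^{-1}|00\rangle=1/y$, so $Q\ge y|00\rangle\langle00|$ on the span of $|00\rangle$ and $|11\rangle$. On the orthogonal complement $Q$ is the identity, and $y\le1$.

For 3, extend $\operatorname{diag}(u,v)$ to $u|01\rangle\langle01|+v|10\rangle\langle10|$.

For 4, we have $\operatorname{Tr}Q\phi\le1-(1-z)a/(1+s)\le1-a/2$.

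For 5, take $|\psi\rangle=yQ^{-1}|00\rangle=|00\rangle+\sqrt b\,|11\rangle$, where
$$\sqrt b=\frac{(1/z-1)\sqrt{a(1-a)}}{1+(1/z-1)a}.$$
Then $\langle\psi|Q|\psi\rangle=y$. The expression for $\sqrt b$ increases with $1/z-1\ge3$, so it lies between $\sqrt a$ and $\sqrt{(1-a)/a}$. ∎

### 3.2 A converse for arbitrary schedules

Number the copies in the order in which they are closed, and let $o_j$ be the number of closings before copy $j$ is opened. The copies closed while $j$ waits then form the set $I_j=\{o_j+1,\dots,j-1\}$.

**Definition 3.2.** Given positive numbers $(l,L,H)$, assign weights recursively by
$$\ell_j=\begin{cases}L&\text{if }\sum_{i\in I_j}\ell_i\ge H\quad(j\text{ is heavy}),\\ l&\text{otherwise}\quad(j\text{ is light}),\end{cases}$$
and set $X_\pi(l,L,H)=\sum_j\ell_j$.

This quantity controls the error from both sides. We begin with the converse.

**Theorem 3.3.** *For the superchannels of Section 3.1 and every schedule $\pi$ of $n$ copies,*
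$$-\log q_a(\pi)\le X_\pi(\lambda,\Lambda,h)\qquad\text{and}\qquad-\log q(\pi)\le n\Lambda_* .$$

*Proof.* An opening maps $\omega$ to $\omega\otimes\rho$. Closing copy $j$ maps it to $\operatorname{Tr}_{S_jB}[Q\hat\omega]$. The additional map allowed in $q_a$ replaces any $\omega$ by an operator between $(1-a)\omega$ and $\omega$.

Let $\omega$ be the state just before closing $j$, and $\omega'$ the state after the closing and the additional map. We show by induction on $j$ that
$$2^{-\ell_j}\operatorname{Tr}_{S_j}\omega\ \le\ \omega'\ \le\ \operatorname{Tr}_{S_j}\omega . \tag{4}$$
The upper bound follows from $Q\le\mathbb 1$. For a heavy copy, the lower bound follows from $Q\ge z\mathbb 1$ and (3).

Now let $j$ be light. Right after its opening, the state has the form $\tau\otimes\rho_{S_j}$. A relation
$$c\,\tau\otimes\rho_{S_j}\le\omega\le\tau\otimes\rho_{S_j} \tag{5}$$
survives a further opening, with $\tau\otimes\rho$ in place of $\tau$. By (4) it also survives the closing of a copy $i<j$, with $\operatorname{Tr}_{S_i}\tau$ and $2^{-\ell_i}c$ in place of $\tau$ and $c$. As $j$ is light, (5) holds with $c=2^{-h}$ just before $j$ is closed.

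Take any vector $|x\rangle$ on the other open memories and put $\sigma_{S_jB}=\langle x|\hat\omega|x\rangle$. By (5),
$$\langle1|\sigma_{S_j}|1\rangle\le 2^hs\,\langle0|\sigma_{S_j}|0\rangle=a\langle0|\sigma_{S_j}|0\rangle .$$
Lemma 3.1(1) gives $\operatorname{Tr}Q\sigma\ge(1-4a)\operatorname{Tr}\sigma$. Since $|x\rangle$ was arbitrary, this and (3) prove (4). Taking traces in (4) and multiplying over $j$ gives the first claim.

For the second claim, follow the entry $\langle0\cdots0|\omega|0\cdots0\rangle$. It starts at $1$ and ends at the trace of the inconclusive branch. Each opening divides it by $1+s$, and by Lemma 3.1(2) each closing multiplies it by at least $y$. ∎

### 3.3 Achievability

To approach this converse, a single closing must reweight all waiting memories at full strength. Reweighting them independently would divide that strength among them. Instead, we give up on a copy whenever some other open copy asks for it.

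**Theorem 3.4.** *For the superchannels of Section 3.1 and every schedule $\pi$,*
$$-\log q(\pi)\ge X_\pi(a/2,\Lambda_*,h_*).$$

*Proof.* For numbers $0\le p_j\le s/(1+s)$ to be chosen below, write the initial memory of copy $j$ as
$$\rho=(1-p_j)\rho_j^0+p_j\rho_j^1,\qquad\rho_j^1=|1\rangle\langle1| ,$$
where $\rho_j^0$ is a diagonal state. Introduce independent bits $M_j$ with $\Pr[M_j=1]=p_j$, and call copy $j$ *marked* if $M_j=1$. The marks only label terms of $\omega$ and are never measured.

We will also choose numbers $g_j\in(0,1]$. Let $W_j$ be the product of $g_i$ over those $i\le j$ at whose closing no other open copy is marked. The strategy maintains, after $j$ closings,
$$\omega=\mathbb E\Big[W_j\bigotimes_{l\text{ open}}\rho_l^{M_l}\Big]. \tag{6}$$
Openings preserve (6). To describe the closings, define two averages:

- $Z_j$ is the average of $W_j$ over $M_1,\dots,M_j$, with all later marks set to $0$.
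- $Z'_j$ is the average of $W_{j-1}$ over $M_1,\dots,M_{j-1}$, with $M_j=1$ and all later marks set to $0$.

Then $Z_0=1$, and $Z_n$ is the trace of the inconclusive branch.

When closing $j$, use the idle extension on every term in which another open copy is marked. The remaining terms add up to a multiple of $\omega_j\otimes\bigotimes_l\rho_l^0$, where $l$ runs over the other open copies and
$$\omega_j=(1-p_j)Z_{j-1}\rho_j^0+p_jZ'_j\rho_j^1=Z_{j-1}\,\rho+p_j(Z'_j-Z_{j-1})\,|1\rangle\langle1| .$$
On this sum use an extension $\hat\omega_j$ of $\omega_j$, and let $g_j=\operatorname{Tr}Q\hat\omega_j/\operatorname{Tr}\omega_j$. The effect is the same as tracing out $S_j$ and multiplying each of these terms by $g_j$. Hence (6) is preserved, and
$$Z_j=\operatorname{Tr}Q\hat\omega_j .$$

The numbers $Z_{j-1}$ and $Z'_j$ depend only on $p_i,g_i$ with $i<j$. We can therefore choose $p_j$ and $\hat\omega_j$ recursively, before the experiment starts. We do this so that
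$$Z_j\le2^{-\ell_j}Z_{j-1}, \tag{7}$$
where $\ell_j$ are the weights for $(a/2,\Lambda_*,h_*)$.

If $j$ is light, take $p_j=0$ and apply Lemma 3.1(4).

Let $j$ be heavy. When $M_j=1$, all closings in $I_j$ are idle, so $W_{j-1}=W_{o_j}$. Removing marks cannot increase $W_{o_j}$, so $Z'_j\ge Z_{o_j}$. By (7) for the copies in $I_j$,
$$Z'_j\ge Z_{o_j}\ge2^{h_*}Z_{j-1}.$$
As $p_j$ runs from $0$ to $s/(1+s)$, the ratio $\langle1|\omega_j|1\rangle/\langle0|\omega_j|0\rangle$ runs from $s\le a$ to $sZ'_j/Z_{j-1}\ge1/a$. For some $p_j$ it equals $b$, and then
$$\omega_j=\frac{Z_{j-1}}{1+s}\operatorname{diag}(1,b).$$
Lemma 3.1(5) gives $Z_j=2^{-\Lambda_*}Z_{j-1}$. This proves (7), and multiplying over $j$ completes the proof. ∎

### 3.4 A threshold in the width

It remains to evaluate the two bounds on our classes of schedules.

**Theorem 3.5.** *For the superchannels of Section 3.1 the following hold.*

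1. *The fully general exponent is $\xi_{fg}=\Lambda_*$. If $(w-1)\Lambda_*\ge h_*$, it is attained by one braid of width $w$ with a start-up whose length does not depend on $n$.*
2. *If $(w-1)\Lambda<h$, every schedule of width at most $w$ satisfies*
$$-\frac1n\log q_a(\pi)\le\frac{\lambda}{1-(w-1)\Lambda/h}.$$
3. *Every non-crossing schedule of width at most $d$ satisfies*
$$-\frac1n\log q_a(\pi)\le\lambda\Big(1+\frac{d\Lambda}h\Big).$$

*Proof.* For 1, Theorem 3.3 and (2) give $\overline\xi_{fg}\le\Lambda_*$. For the other direction, open $w-1$ copies, run a start-up of $\lceil2h_*/a\rceil$ copies, and continue with the braid. For the weights of Theorem 3.4, the start-up makes the first $w-1$ copies of the braid heavy. Every later copy waits through the closings of its $w-1$ predecessors, so it is heavy too. Thus $-\log q(\pi)\ge n\Lambda_*-O(1)$. A suitable $w$ always exists because $\Lambda_*>0$.

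For 2 and 3, let $X=X_\pi(\lambda,\Lambda,h)$ and let $N$ be the number of heavy copies, so that
$$X\le\lambda n+\Lambda N. \tag{8}$$
At width $w$, each copy belongs to at most $w-1$ of the sets $I_j$. Therefore
$$Nh\le\sum_j\sum_{i\in I_j}\ell_i\le(w-1)X .$$
Inserting this into (8) and using Theorem 3.3 gives 2.

In a non-crossing schedule, $I_j$ is the set of copies inside $j$. The innermost heavy copies contain disjoint sets of at least $h/\lambda$ light copies each, so there are at most $\lambda n/h$ of them. Every heavy copy equals or contains an innermost one, and each innermost one accounts for at most $d$ copies in this way. Hence $N\le d\lambda n/h$, and (8) gives 3. ∎

Fix $a$ and the ratio $h/\Lambda$, and let $\Lambda$ grow. For $w-1<h/\Lambda$, the exponent at width $w$ stays bounded. For $w-1>h/\Lambda$, it eventually equals the unrestricted optimum $\Lambda_*=\Lambda-O(1)$.

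## 4 Beyond flagged superchannels

The family above already separates the widths. However, Theorem 3.4 shows that the nested strategy also attains $\Lambda_*$, and the orthogonal flags make the relative entropy infinite. We now remove both features.

### 4.1 Parallel and nested strategies

We replace the flags by two nearly equal states, which can be read reliably by feeding them into copies opened later. Using an output as a key for a later input goes back to Harrow et al. [6]; see also [13]. The proof of part 2 below adapts the Kraus-span bounds of [7, 14].

**Lemma 4.1.** *Let a flagged pair of $k$-combs and $0<a\le1/10$ be given. There are an integer $m$ and a pair of $k$-combs, with one additional input qubit and one additional four-dimensional output, for which:*

1. *every strategy with schedule $\pi$ has $\alpha+\beta\ge q_a(\pi)$;*
2. *every front-loaded strategy has $\alpha+\beta\ge\frac12\,2^{-8an}$;*
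3. *on the schedule $\pi$ followed by $m$ successive copies, $\inf(\alpha+\beta)\le q(\pi)$.*

*Here $q$ and $q_a$ refer to the original pair.*

*Proof.* Put $t=1-a$ and $P=\operatorname{diag}(1,t)$. Define unit vectors
$$|\kappa_i\rangle\propto(-1)^it^{m/2}|0\rangle+|1\rangle,$$
with $m$ so large that $c:=\langle\kappa_1|\kappa_2\rangle=(1-t^m)/(1+t^m)\ge t$.

Replace the flag $f_i$ in (1) by the key $\kappa_i$. In addition, let the first component accept a qubit $C$ and store it. The last component applies to this qubit the channel
$$\mathcal F_i(\sigma)=\sqrt P\sigma\sqrt P\ \oplus\ \operatorname{Tr}[(\mathbb 1-P)\sigma]\,f_i$$
and outputs the result alongside its other output.

For 1, consider the branch in which every closing applies $\sqrt Q\otimes\sqrt P$. It is common to both hypotheses, so its trace bounds $\alpha+\beta$ from below. If we count the stored qubits among the experimenter's systems, this branch is one of those in the definition of $q_a(\pi)$.

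For 3, feed $|0\rangle$ into every $C$ and run a strategy for the original pair. Outside the inconclusive branch it produces a key. Send the key through the $C$ inputs of the last $m$ copies in turn. Either $\mathcal F_i$ raises a flag, or the key becomes proportional to $(-1)^i|0\rangle+|1\rangle$. In both cases $i$ is identified.

For 2, dilate the two parts of the last component to the isometries
$$V_i=\sqrt Q\otimes|e\rangle+|\kappa_i\rangle\otimes\sqrt{\mathbb 1-Q},\qquad U_i=\sqrt P\otimes|e\rangle+|f_i\rangle\otimes\sqrt{\mathbb 1-P}.$$
In each, the second tensor factor is an environment, in which $|e\rangle$ spans an extra dimension. Let $G=\mathbb 1-(1-c)|e\rangle\langle e|$ act on the environment of $V_i$. Then
$$\|G\|\le1,\qquad V_1^\dagger GV_2=c\,\mathbb 1,\qquad U_1^\dagger U_2=P .$$

Dilate all other operations as well. Let $|\Psi_1\rangle,|\Psi_2\rangle$ be the two final states, and let $|\Psi\rangle$ be the common state just before the first closing. In a front-loaded schedule, all $n$ qubits $C$ are already stored at that moment.

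Undo the operations one at a time, starting with the last. Each closing leaves a factor $cP$ on its stored qubit. This factor commutes with all operations still to be undone, since none of them touches that qubit. Hence
$$\langle\Psi_1|G^{\otimes n}|\Psi_2\rangle=c^n\langle\Psi|P^{\otimes n}|\Psi\rangle\ge t^{2n}.$$
The final measurement commutes with $G^{\otimes n}$. Splitting the left side over its two outcomes and applying Cauchy–Schwarz bounds it by $\sqrt\alpha+\sqrt\beta$. Thus $\alpha+\beta\ge t^{4n}/2\ge2^{-8an}/2$. ∎

### 4.2 Full-rank networks

**Lemma 4.2.** *Suppose two $k$-combs satisfy $\underline\xi_{br,w}>2R>0$. Depolarize each of their outputs independently with probability $\nu$. For sufficiently small $\nu>0$, the new combs have full-rank Choi operators and satisfy $\underline\xi_{br,w}\ge R$. No schedule has a smaller optimal error than before.*

*Proof.* The experimenter could apply the noise without changing the schedule, which gives the last claim. With probability $\nu^k$ all outputs are replaced by maximally mixed states, so each Choi operator dominates a positive multiple of the identity.

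Choose a braided strategy on some number $n_0$ of noiseless copies with $\sqrt\alpha+\sqrt\beta<2^{-n_0R}$. By continuity this inequality persists for small $\nu$. Repeat the strategy $r$ times and apply the maximum-likelihood test to the $r$ decisions. By the Bhattacharyya bound, the two errors sum to at most
$$\Big(\sqrt{\alpha(1-\beta)}+\sqrt{(1-\alpha)\beta}\Big)^r\le2^{-rn_0R}.$$
Leftover copies are used one at a time and ignored. ∎

### 4.3 The hierarchy

We can now prove our main result.

**Theorem 4.3.** *For all integers $w,d\ge1$ and every $\varepsilon>0$ there are two superchannels with $|A|=|B|=|C|=2$, $|D|=24$ and full-rank Choi operators such that*
$$\overline\xi_{w}\le\varepsilon,\qquad\overline\xi_{fl}\le\varepsilon,\qquad\overline\xi_{nc,d}\le\varepsilon,\qquad\text{but}\qquad\underline\xi_{br,w+1}\ge\frac1\varepsilon .$$

*Proof.* Choose $a\le1/10$ with $10a\,(2\max\{w,d\}+1)\le\varepsilon$, and put $h=(w-\frac12)\Lambda$. Whatever the value of $\Lambda$, the bounds in parts 2 and 3 of Theorem 3.5 are then at most $(2w-1)\lambda\le\varepsilon$ and $(2d+1)\lambda\le\varepsilon$, respectively.

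By (3),
$$w\Lambda_*-h_*\ge\frac\Lambda2-w\log\frac2a-2\log\frac1a .$$
Choose $\Lambda$ so large that this is nonnegative and $\Lambda_*>2/\varepsilon$. By Theorem 3.5(1), a braid of width $w+1$ attains $\Lambda_*$.

Lemma 4.1 preserves these three bounds and adds $\overline\xi_{fl}\le8a\le\varepsilon$. The output dimension becomes $6\cdot4=24$. Finally, apply Lemma 4.2 with $R=1/\varepsilon$. ∎

For $w=1$, braiding with two open copies beats the product, parallel, successive and nested strategies of [1] simultaneously. In particular, $\xi_{fg}$ cannot be bounded above by any locally bounded function of their exponents, even in fixed dimension.

**Remark 4.4.** The same pairs separate the classes in the Hoeffding setting. Require $\beta\le2^{-rn}$ with $\varepsilon<r<1/\varepsilon$. The exponent of $\alpha$ is then at most $\varepsilon$ in the three restricted classes, and at least $1/\varepsilon$ for braided strategies of width $w+1$.

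## 5 Quantum networks

The superchannels in Theorem 4.3 depend on $d$. This cannot be avoided in our construction: a sufficiently deep nested block produces a key, and successive copies can then read it. With a second access point, the restriction on the depth disappears.

**Theorem 5.1.** *For every $\varepsilon>0$ there are two $3$-combs, with dimensions independent of $\varepsilon$ and full-rank Choi operators, such that*
$$\overline\xi_{nc}\le\varepsilon,\qquad\overline\xi_{fl}\le\varepsilon,\qquad\text{but}\qquad\underline\xi_{br,3}\ge\frac1\varepsilon .$$

*Proof.* We keep the notation of Section 3.1 and define a flagged pair that plays the game twice. The first component prepares $\phi_{S_1A_1}$. The second stores its input $B_1$ and prepares $\phi_{S_2A_2}$. The third receives $B_2$ and applies (1) with
$$Q=\mathbb 1-(1-z)\,\chi_{S_1B_1}\otimes\chi_{S_2B_2}.$$

*Converse.* In a non-crossing schedule, assign weights from the inside out. A copy is heavy, with weight $\Lambda$, if each of its two access points contains total weight at least $h$. Otherwise it is light, with weight $\lambda$. Let $X$ be the total weight.

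View the inconclusive branch, including the additional maps allowed in $q_a$, as a map on the experimenter's systems. We claim that it retains at least a fraction $2^{-X}$ of the trace of every positive input.

The claim is preserved under concatenation. By induction, it suffices to consider one outermost copy whose access points contain schedules of weights $X_1$ and $X_2$. If this copy is heavy, the claim follows from $Q\ge z\mathbb 1$ and (3).

Otherwise $X_r<h$ for some $r\in\{1,2\}$. When $A_r$ is issued, the diagonal blocks $S_r=1$ and $S_r=0$ have traces in the ratio $s$. By the time $B_r$ is returned, the first trace has not grown and the second has retained a fraction at least $2^{-X_r}$. The ratio is therefore at most $2^hs=a$. By Lemma 3.1(1), projecting onto $\mathbb 1-\chi_{S_rB_r}$ at that moment retains at least a fraction $1-4a$ of the trace.

Since $Q\ge\mathbb 1-\chi_{S_rB_r}$, and $S_rB_r$ is untouched until the closing, the total fraction retained is at least
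$$2^{-X_1-X_2}(1-4a)(1-a)\ge2^{-X}.$$
This proves the claim.

Now let $N$ be the number of heavy copies, and consider their $2N$ access points. To each one that contains a heavy copy, assign an outermost such copy. The assignment is injective, so at least $N$ of these access points contain only light copies. Their contents are pairwise disjoint and have at least $h/\lambda$ copies each. Hence $N\le\lambda n/h$, and every non-crossing schedule satisfies
$$-\frac1n\log q_a(\pi)\le\lambda\Big(1+\frac\Lambda h\Big). \tag{9}$$

*Achievability.* Let $\gamma=\operatorname{diag}(a,1-a)$ be the marginal of $\chi$, and put $K=(1-a)/(as)$. Then $1\le K\le2^{h_*}$ and
$$\operatorname{diag}(1,K)\,\rho=\frac{\gamma}{a(1+s)} .$$
Assume $\Lambda\ge2h_*+1$, so that $zK^2\le1$.

Call a copy *ready* if it waits at its second access point with memory $\chi_{S_1B_1}\otimes\gamma_{S_2}$. Extending $\gamma$ to $\chi$ makes its closing multiply the trace by $z$, while the idle extension gives the factor $1$. By mixing the two, we can multiply each term of the state of the other memories by any chosen number in $[z,1]$.

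Suppose three copies are open and
$$\omega=Z\ (\chi\otimes\gamma)_j\otimes(\chi\otimes\rho)_{j+1}\otimes\rho_{j+2}. \tag{10}$$
Expand the two factors $\rho$ in the computational basis, with indices $x,x'\in\{0,1\}$. Close copy $j$ with the factors $zK^{x+x'}$. This leaves
$$\frac{zZ}{a^2(1+s)^2}\ (\chi\otimes\gamma)_{j+1}\otimes\gamma_{j+2}.$$
Extend $\gamma_{j+2}$ to $\chi$, run the second component of copy $j+2$, and open copy $j+3$. We are back at (10), with $Z$ multiplied by at most $z/a^2$.

It remains to reach (10). Consider a fresh copy that is run without interruption. At its first access point use the extension $\phi$, and at its second mix $\phi$ with the idle extension. This multiplies each term by any chosen number in $[g,1]$, where $g=\operatorname{Tr}Q(\phi\otimes\phi)<1$. A fixed number of such copies can therefore stand in for one ready copy.

Open copy $1$ and use this substitute, with factors $zK^x$, to turn its $\rho$ into a multiple of $\gamma$. Extend $\gamma$ to $\chi$, run the second component, and open copy $2$. Now carry out the step above with the substitute in place of copy $j=0$. This gives (10) with $j=1$.

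The last copies are finished arbitrarily. The schedule is a braid of width three with a start-up of fixed length, and its exponent is at least $\log(a^2/z)$.

*Parameters.* Choose $a\le\min\{1/10,\varepsilon/40\}$ and $\Lambda=3h$. The bound (9) is then $40a\le\varepsilon$. For large $h$ we have both $\Lambda\ge2h_*+1$ and $\log(a^2/z)>2/\varepsilon$. Lemmas 4.1 and 4.2 complete the proof. ∎

The table collects the two separations.

| Strategy | Superchannels (Theorem 4.3) | $3$-combs (Theorem 5.1) |
|---|---|---|
| Product, parallel, nested | $\le\varepsilon$ | $\le\varepsilon$ |
| Successive | $\le\varepsilon$ | $\le\varepsilon$ |
| Any schedule of width at most $w$ | $\le\varepsilon$ | not treated |
| Non-crossing | $\le\varepsilon$ up to depth $d$ | $\le\varepsilon$ at any depth |
| Braided, with start-up | $\ge1/\varepsilon$ at width $w+1$ | $\ge1/\varepsilon$ at width $3$ |

## 6 Conclusions

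For channels, using one copy at a time is optimal among causal strategies. For networks in the symmetric setting, we have shown that each bound on the number of open copies can cost an arbitrarily large factor in the exponent. Opening all copies at the start can cost as much. The braided strategies of [1] are thus needed alongside the parallel, successive and nested ones, already in constant dimension and at full rank.

Several questions remain. We do not know whether a crossing schedule can improve the Chernoff exponent of two superchannels over all non-crossing schedules of unbounded depth. Our pairs depend on $w$, and it would be interesting to find a single pair for which no finite width is optimal. Finally, our bounds for limited width assume a fixed schedule. Choosing the next component on the basis of measurement outcomes might change the threshold.
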